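# Time-dependent biases for random Constraint Satisfaction Problems: the limit of local algorithms for rarely violated constraints of large arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the lowest energy that local algorithms reach on random Boolean constraint satisfaction problems with random signs, in the limit of large arity $k$, for every predicate that a random assignment violates with probability $p\le e^{-ck}$. At constraint density $\alpha=\kappa\ln k/(kp)$ the optimal fraction of violated constraints is $p\,(V(\kappa)+o(1))$. Here $V$ is the value of a control problem for a single constraint, and it has a dual expression of Parisi type. The optimum is attained by one sweep of a dynamics whose bias factorizes over the constraints and depends on time. Soft interactions of larger finite range therefore bring local algorithms no further gain at this order. For $k$-SAT and not-all-equal SAT, $V$ vanishes asymptotically exactly when $\kappa\le1$. When each color must occupy a fixed fraction of every signed hyperedge, $V$ vanishes strictly beyond the rigidity threshold of the uniform measure, and strictly beyond the point reached by stationary controls.

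**Contents.** I. Introduction. II. Definitions. III. The variational formalism. IV. The biased sweep. V. Large $k$ lower bound. VI. Results for specific predicates. VII. Conclusions. Appendix A. The entropy inequalities.

## I. INTRODUCTION

A random Constraint Satisfaction Problem (CSP) consists of $N$ Boolean variables and $\alpha N$ constraints, each forbidding some patterns on $k$ random literals. In $k$-SAT one pattern is forbidden. In not-all-equal SAT, the signed version of hypergraph bicoloring, two are. If $p$ denotes the fraction of forbidden patterns, these problems have solutions up to $\alpha\sim\ln2/p$ at large $k$. Their typical solutions split into clusters much earlier, at $\alpha\sim\ln k/(kp)$ [5–7].

Where efficient algorithms stop is a central question of the field. For $k$-SAT, Coja-Oghlan's algorithm [8] reaches the clustering density to leading order. Building on the overlap gap method [9, 10], Bresler and Huang [11] proved that local and low-degree algorithms fail above about $4.911$ times this density, and conjectured that the right constant is $1$. We know of no earlier formula for the limit of local algorithms on a general predicate in this regime.

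Clustering is a property of the uniform measure on solutions, which an algorithm need not sample. This observation led to the study of biased measures [2–4]. Budzynski and Semerjian [1] considered hypergraph bicoloring with a soft interaction that couples neighboring constraints. They found that it improves the third term in the large $k$ expansion of the clustering threshold, and asked what happens for arbitrary finite ranges and for other CSPs. Their motivation was the algorithmic form of this question: how well can a search guided by the best possible bias perform?

Sharp answers of this kind are known for fully connected models. For mean-field spin glasses, a message passing algorithm reaches an energy given by an extended Parisi formula [12], and a branching overlap gap argument gives a matching barrier [13]. That barrier transfers to CSPs of fixed arity when the density diverges [14]. Control problems for a single constraint appear for perceptron models in [15] and in work of Huang, Sellke and Sun. We borrow from these works the pairing of a control problem with conditionally independent runs of an algorithm. Their analysis is Gaussian, whereas here the gain comes from Poisson large deviations of a few variables.

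In this paper we answer the algorithmic question at leading order, for all predicates with $p\le e^{-ck}$ and all local algorithms. No symmetry or monotonicity of the predicate is assumed. The class of algorithms includes simulated annealing with any finite-range bias, run for any number of sweeps independent of $N$. The optimal energy is given by a variational formula (Theorem 1), and is reached by a time-dependent bias on single constraints.

The result has three restrictions. The literals carry independent random signs, so unsigned bicoloring is not covered. The lower bound is proved for local algorithms only. Finally, where the formula vanishes, our algorithm leaves a fraction $o(p)$ of the constraints violated, and we do not prove that these can be repaired.

Section II contains the definitions and the statements. Section III studies the variational problem. The algorithm is analyzed in Sec. IV and the matching lower bound is proved in Sec. V. Section VI treats examples and Sec. VII concludes. Two entropy inequalities are proved in Appendix A.

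## II. DEFINITIONS

### A. Random instances and local algorithms

Let $\mu$ be the uniform law on $\Sigma=\{-1,1\}^k$, and write $x^i$ for $x$ with coordinate $i$ flipped. Fix $c>0$. A *penalty* is a function $f:\Sigma\to[0,1]$ whose mean $p=\mu(f)$ satisfies
$$2^{-k}\le p\le e^{-ck}.$$
For a predicate, $f$ is the indicator of the forbidden set $F$. We put
$$\nu=\mu/p,\qquad \alpha=\frac{\kappa\ln k}{kp}.$$

An instance has $M=\lfloor\alpha N\rfloor$ constraints. In each position $i\le k$, constraint $a$ has an independent uniform variable $v(a,i)$ and an independent uniform sign $J_{a,i}$. An assignment $\sigma$ gives it the pattern $X_a(\sigma)=(J_{a,i}\sigma_{v(a,i)})_{i\le k}$. The *energy* of $\sigma$ is
$$\frac1{pM}\sum_a f(X_a(\sigma)),$$
so a random assignment has mean energy $1$.

A *local algorithm* computes $\sigma_v$ as a fixed measurable function of a bounded-radius neighborhood of $v$, with its positions and signs and with i.i.d. random seeds on the variables. The radius may depend arbitrarily on $k$ and $f$, but not on $N$. Let $e_{\rm loc}(f,\kappa)$ be the infimum, over local algorithms, of the expected energy in the limit $N\to\infty$.

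A Monte Carlo dynamics with finite-range interactions and boundedly many sweeps is approximated arbitrarily well by local algorithms. Indeed, influence travels only along chains of updates at increasing times, and long chains are improbable.

### B. A control problem for one constraint

A *control* of horizon $T<\infty$ is a bounded measurable family of numbers $r_s(x,i)\ge0$, $s\in[0,T]$. It drives a walk on $\Sigma$ that jumps from $x$ to $x^i$ at rate $r_s(x,i)/k$. Let $\rho_s$ be the evolution of the measure $\rho_0=\nu$ under this walk. The *cost* at time $s$ is
$$C_s=\sum_x\rho_s(x)\,\frac1k\sum_i I(r_s(x,i)),\qquad I(r)=r\ln r-r+1 .$$
The control is *feasible* if $C_s\le1/\kappa$ for all $s$. We define
$$V(f,\kappa)=\inf\{\rho_T(f):\ \text{feasible controls of any horizon}\}. \tag{1}$$

To state the dual form, let $\nabla_i\varphi(x)=\varphi(x^i)-\varphi(x)$, $\mathcal L=\frac1k\sum_i\nabla_i$, and
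$$R_{\delta,m}\varphi=-m\ln\big(e^{\delta\mathcal L}e^{-\varphi/m}\big).$$
A *schedule* of length $T$ is a finite sequence of positive pairs $(\delta_j,m_j)_{j\le J}$ with $\sum_j\delta_j=T$. Its value is
$$\mathcal P=\nu(\Phi_J)-\frac1\kappa\sum_jm_j\delta_j,\qquad \Phi_0=f,\quad\Phi_j=R_{\delta_j,m_j}\Phi_{j-1}. \tag{2}$$

### C. Main results

**Theorem 1.** *Fix $c,\kappa>0$. As $k\to\infty$, uniformly over penalties $f$,*
$$e_{\rm loc}(f,\kappa)=V(f,\kappa)+o(1),$$
*and this energy is attained up to $o(1)$ by the biased sweep of Sec. IV. Moreover, for every $k$,*
$$V(f,\kappa)=\inf_{T>0}\ \sup_{\text{schedules of length }T}\mathcal P. \tag{3}$$

For a measure $\rho$ on $\Sigma$ of total mass $1/p$, put
$$\mathcal D(\rho)=\frac1{2k}\sum_{x,i}\Big(\sqrt{\rho(x)}-\sqrt{\rho(x^i)}\Big)^2 .$$
If $\rho>0$, the reversible rates $r=\sqrt{\rho(x^i)/\rho(x)}$ keep $\rho$ stationary, at cost $\mathcal D(\rho)$. This is the control that corresponds to a fixed weight $\rho/\nu$ on each constraint.

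**Corollary 2.** *Fix $c,\kappa>0$, put $A=2/(1-e^{-c/2})$, and let $k\to\infty$.*

*(a) For every predicate with $2^{-k}\le p\le e^{-ck}$, one has $e_{\rm loc}=o(1)$ if $\kappa<1$, and $e_{\rm loc}\ge1-A\kappa^{-1/2}-o(1)$ for all $\kappa$.*

*(b) For $k$-SAT and not-all-equal SAT, $e_{\rm loc}\to(1-\kappa^{-1/2})_+^2$.*

*(c) Fix $\theta\in(0,1/2)$ and forbid the patterns in which some sign appears fewer than $\theta k$ times. Put $\kappa_{\rm s}=(1-\theta)/(1-2\theta)^2$. If $\kappa>\kappa_{\rm s}$, every $\rho$ with $\mathcal D(\rho)\le1/\kappa$ has $\rho(f)$ bounded away from zero. Nevertheless there is $\kappa_\theta>\kappa_{\rm s}$ such that $e_{\rm loc}\to0$ for $\kappa\le\kappa_\theta$.*

## III. THE VARIATIONAL FORMALISM

We use two classical inequalities on the cube [16, Chaps. 9–10]. Call $\varphi$ *admissible* if $0\le\varphi\le1$ and $\nu(\varphi)\le1$. Let $X$ be uniform, and let $Y$ be obtained by flipping each coordinate of $X$ independently with probability $d\le1/2$. Hypercontractivity gives $\mathbb E\,\varphi(X)\varphi(Y)\le\mu(\varphi)^{1/(1-d)}$. For admissible $\varphi$ it follows that
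$$p^{-1}\,\mathbb E\,\varphi(X)\varphi(Y)\le e^{-ckd},\qquad \nu\big((e^{t\mathcal L}\varphi)^2\big)\le e^{-ct}\quad(t\le k/4). \tag{4}$$
The logarithmic Sobolev inequality reads $\sum_x\rho\ln(\rho/\nu)\le k\,\mathcal D(\rho)$.

We also use Young's inequality
$$ra\le I(r)+e^a-1,\qquad\text{with equality for }r=e^a. \tag{5}$$
Note that $R_{\delta,m}R_{\delta',m}=R_{\delta+\delta',m}$. By Jensen's inequality, $0\le R_{\delta,m}\varphi\le e^{\delta\mathcal L}\varphi$ for $\varphi\ge0$, so all the $\Phi_j$ are admissible.

### A. Duality

A schedule is read backwards in time: its first step is the last one the walk performs. Interpolate (2) within each step using $R_{\cdot,m_j}$. This defines $\Phi(t)$ and $m(t)$ for $t\in[0,T]$, with
$$\partial_t\Phi=-\frac mk\sum_i\big(e^{-\nabla_i\Phi/m}-1\big).$$
For any control, (5) gives $\frac{d}{ds}\rho_s(\Phi(T-s))\ge-m(T-s)\,C_s$. Hence, whatever the initial measure,
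$$\rho_T(f)+\int_0^Tm(T-s)\,C_s\,ds\ \ge\ \rho_0(\Phi_J). \tag{6}$$
Equality holds for the *control of the schedule*,
$$r_s(x,i)=\exp\big(-\nabla_i\Phi(T-s)(x)/m(T-s)\big). \tag{7}$$

**Lemma 3.** *Fix $T>0$ and $\epsilon\in(0,1/2)$. There are $\delta\le1$ and $\Lambda\geq1$, depending only on $(T,\epsilon,\kappa)$, with the following property. For every $k$ and $f$, some schedule of length $T$, with $\delta_j=\delta$ and $\epsilon\le m_j\le\Lambda$, has a control satisfying*
$$r\le\Lambda,\qquad \kappa C_s\le1-\epsilon/2,\qquad\rho_T(f)\le\mathcal P+2\epsilon(1+T/\kappa).$$

*Proof.* Put $b=(1-\epsilon)/\kappa$ and $\delta=T/J$. Maximize $\nu(\Phi_J)-b\delta\sum_jm_j$ over $m\in[\epsilon,\infty)^J$. Since $0\le\nu(\Phi_J)\le1$, a maximizer exists and satisfies $b\delta\sum_jm_j\le1+\epsilon bT$.

By (6) and its equality case, the smooth function $m\mapsto\nu(\Phi_J)$ is a minimum of affine functions. Its derivative in $m_j$ is therefore the cost $\bar C_j$ of (7), integrated over step $j$. At the maximizer $\bar C_j\le b\delta$, with equality unless $m_j=\epsilon$. Thus
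$$\rho_T(f)=\nu(\Phi_J)-\sum_jm_j\bar C_j\le\nu(\Phi_J)-b\delta\sum_jm_j+\epsilon bT\le\mathcal P+2\epsilon(1+T/\kappa).$$

It remains to bound the cost at each time. In this paragraph, implied constants depend only on $T$ and $\epsilon$. The rates lie in $[e^{-1/\epsilon},e^{1/\epsilon}]$, so $\rho_s$ and $|\partial_s\rho_s|$ are $O(\nu)$ pointwise, and $\nu(|\partial_t\Phi|)=O(\nu(\Phi))=O(1)$. Within a step,
$$I(r)=O\big(\Phi(x)+\Phi(x^i)\big),\qquad|\partial_sI(r)|=O\big(|\partial_t\Phi(x)|+|\partial_t\Phi(x^i)|\big). \tag{8}$$
Hence $|\partial_sC_s|=O(1)$ within each step, and $C_s\le b+O(\delta)$. Choose $\delta$ small, then $\Lambda$ large. ∎

Lemma 3 shows that $\sup\mathcal P\ge V$ for every $T$. Inequality (6) shows that $\sup\mathcal P\le\rho_T(f)$ for every feasible control of horizon $T$. This proves (3).

### B. The distant past is irrelevant

We *continue* a schedule of length $T$ by steps of unit length. At accumulated length $t=T,T+1,\dots$, put $m=\sqrt\kappa\,e^{-ct/2}$, replace the current function $\Phi$ by $\min(\Phi,m)$, and apply $R_{1,m}$. The empty schedule, with $T=0$ and $\mathcal P=1$, is allowed.

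**Lemma 4.** *Let $T\le k/4$. Stop the continued schedule at any length $t\le k/4$, possibly inside a step or before $T$, and let $\Phi$ be the function reached. Then, summing over the steps performed,*
$$\nu(\Phi^2)\le e^{-ct},\qquad\nu(\Phi)-\frac1\kappa\sum_jm_j\delta_j\ge\mathcal P-A\kappa^{-1/2}e^{-cT/2}. \tag{9}$$
*Moreover,*
$$V\ge\mathcal P-A\kappa^{-1/2}e^{-cT/2}-\frac1{k\kappa}-k^2e^{-ck/4}. \tag{10}$$

*Proof.* The first bound follows from $\Phi\le e^{t\mathcal L}f$ and (4).

The left side of the second bound decreases along the schedule, so it suffices to bound its loss in each added step. For $\varphi=\min(\Phi,m)$ we have
$$R_{1,m}\varphi\ge e^{\mathcal L}\big[m(1-e^{-\varphi/m})\big]\ge e^{\mathcal L}\big[\Phi-\Phi^2/m\big].$$
The step starting at $t$ thus loses at most $e^{-ct}/m+m/\kappa=2\kappa^{-1/2}e^{-ct/2}$. Summing gives (9).

For (10), take a feasible control and put $K_s=\sum_x\rho_s\ln(\rho_s/\nu)$. Apply (5) with $a=\frac12\ln(\rho_s(x^i)/\rho_s(x))$. This gives
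$$\partial_sK_s\le2C_s-2\mathcal D(\rho_s)\le2/\kappa-2K_s/k,$$
so $K_s\le k/\kappa$ at all times. Applying (5) with $r=\rho_s/\nu$ and $a=-k^2\Phi$ then yields
$$\rho_s(\Phi)\ge\nu(\Phi)-\frac1{k\kappa}-k^2\nu(\Phi^2).$$
After prepending a period with $r=1$, we may assume that the horizon exceeds $k/4$. Apply (6) to the last $k/4$ units of time and the continued schedule. The truncations only lower $\Phi$, so they preserve (6). Together with (9), this proves (10). ∎

## IV. THE BIASED SWEEP

Take the control of Lemma 3 and a large integer $K$, depending on $k$. Round $j\le K$ corresponds to the time $s=(j-1)T/K$. Start from $\sigma\equiv1$. Each variable $v$ chooses one round uniformly, and in that round it flips with probability
$$\min\Big(1,\ \lambda_j\prod_{(a,i):\,v(a,i)=v}r_s(X_a,i)\Big), \tag{11}$$
where the patterns are those at the start of the round. By (7), the product equals $e^{-\Delta H}$ for the Hamiltonian $H=\sum_a\Phi(X_a)/m$. This is a local algorithm.

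We analyze it on the local limit of the instance. This is the hypertree in which each variable has a Poisson($\alpha$) number of further constraints in each position. Let $\Pi_j$ be the product in (11) for a root variable that chooses round $j$, and set
$$\lambda_j=\frac{T}{k\,\mathbb E\Pi_j}.$$
The law of $\Pi_j$ involves only earlier rounds, so this defines $\lambda_j$ by induction.

**Proposition 5.** *For $K$ large enough, the energy of the sweep is at most $\rho_T(f)+o(1)$.*

*Proof.* Before its round a variable does not move, so the branches attached to it evolve independently. Seen from a constraint with pattern $x$, a variable in position $i$ that chooses round $j$ therefore flips with probability
$$q_j(x,i)=\mathbb E\min\big(1,\lambda_jr_s(x,i)\Pi_j\big)\le Tr_s(x,i)/k.$$
We prove by induction on $j$ that
$$q_j(x,i)\ge(1-1/\ln k)\,Tr_s(x,i)/k. \tag{12}$$

Assume (12) before round $j$, and consider a trajectory of one constraint up to the start of that round, in which $n$ distinct positions flip. Its probability is the product of:

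- the factor $2^{-k}$ for the initial pattern;
- a factor $q/K$ for each flip;
- a factor $1-\sum_{j'<j}q_{j'}/K$ for each other position.

Here $q$ is evaluated along the trajectory.

Compare this with the Markov chain in which every position flips independently in every round, with probability $Tr_s/(kK)$. By (12), the ratio of the first probability to the second is at most $e^{2\Lambda T/\ln k}(1-\Lambda T/k)^{-n-1}$. This also holds if one specified position is held fixed. The ratio is thus at most $1+o(1)$ when $n\le\sqrt k$. Trajectories with $n>\sqrt k$ give a pattern $x$ probability at most $\mu(x)\sum_{n>\sqrt k}(\Lambda T)^n/n!$.

The Markov chain converges to the controlled walk as $K\to\infty$. For $K$ large, the law of the pattern, with or without a fixed position, is therefore bounded pointwise by
$$p\,\big(\rho_s+o(1)\,\nu\big). \tag{13}$$

Let $\mathbb E_i$ denote this law with position $i$ fixed. For $z>0$, the exponential formula for Poisson processes gives
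$$\ln\frac{\mathbb E\Pi_j^{1+z}}{(\mathbb E\Pi_j)^{1+z}}=\alpha\sum_i\mathbb E_i\big[r^{1+z}-1-(1+z)(r-1)\big].$$
Comparing second derivatives in $r$ shows that the bracket is at most $z(1+z)\Lambda^zI(r)$. By (13) and (8), the right side is at most
$$z(1+z)\Lambda^z\,(1-\epsilon/2+o(1))\ln k.$$
For a small fixed $z$ this is at most $z(1-\epsilon/4)\ln k$. Since $\min(1,y)\ge y-y^{1+z}$, we obtain
$$q_j\ge\frac{Tr_s}k\Big(1-(\Lambda T)^zk^{-z\epsilon/4}\Big),$$
which proves (12). Integrating $f$ against (13) after the last round proves the proposition. ∎

## V. LARGE $k$ LOWER BOUND

**Proposition 6.** *For a schedule as in Lemma 3, every local algorithm has energy at least $\mathcal P-A\kappa^{-1/2}e^{-cT/2}-o(1)$. The error is uniform in the algorithm and in $f$.*

This completes the proof of Theorem 1. By Lemmas 3 and 4 and Propositions 5 and 6, both $V$ and $e_{\rm loc}$ lie between $\mathcal P-A\kappa^{-1/2}e^{-cT/2}-o(1)$ and $\mathcal P+2\epsilon(1+T/\kappa)+o(1)$. It suffices to take $T$ large and then $\epsilon$ small.

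We outline the proof before giving it. We reveal the input gradually and write the output as a reference assignment followed by successive groups of flips. A first moment bound on many copies of one group yields one step of the recursion (2).

Two difficulties arise. The reference assignment has entropy of order $1$ per variable, far above the relevant scale $\ln k/k$. Section V B removes most of this entropy. Also, copies of the algorithm may keep flipping the same variables. Sections V C and V D handle this by assigning each flip to the moment when its conditional probability first exceeds a small threshold.

### A. The tree and its filtration

Fix a local algorithm with output $\sigma$ on the Poisson hypertree with root $o$. We may assume $\mathbb E\sigma_o=0$. To arrange this, draw a random sign at each variable, multiply its literals by this sign before running the algorithm, and multiply its output by the same sign. The energy is unchanged.

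For a random set $B$ of variables, its *mass* is $|B|=k\,\mathbb P(o\in B)$. The *distance* between two assignments is the mass of the set where they differ. We write $\tau\oplus B$ for $\tau$ flipped on $B$.

Give every constraint and every seed an independent uniform mark in $[0,1]$. Let $\mathcal F_u$ reveal the component of $o$ formed by the constraints of mark at least $u$, together with its seeds of mark at least $u$ and all these marks. A *copy given $\mathcal F_u$* is obtained by redrawing everything else.

Let $d(u)$ be the distance between two copies of $\sigma$ given $\mathcal F_u$, that is,
$$d(u)=\frac k2\Big(1-\mathbb E\big[\mathbb E[\sigma_o|\mathcal F_u]^2\big]\Big).$$
Then $d(0)=0$, and $d$ is continuous because only finitely many marks matter.

Moreover $d(u)\ge ku/2$. Indeed, $\sigma_o$ is a centered function of the root's seed and of the Poisson process of its branches. Keeping each of these with probability $1-u$ multiplies the squared norm of the degree-$j$ term of the chaos expansion by $(1-u)^j$ [19, Chap. 18], and $\mathcal F_u$ reveals no more than what is kept.

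We can therefore choose $u_1<u_0=O(\ln k/k)$ with
$$d(u_0)=D_0:=\frac{48}c\ln k,\qquad d(u_1)=D_1:=(\ln\ln k)^2.$$

Call a constraint *old* if its mark is at least $u_0$. On the tree of old constraints, each variable carries an i.i.d. label, consisting of its seed and its other branches. We add to these labels the randomness needed for all copies given $\mathcal F_u$ with $u\le u_0$. A *process* is a finite-valued equivariant measurable labeling of the variables of this tree.

Let $g$ be a function of the signs of a constraint and of the values of a process at its $k$ variables. We use three averages.

- $\mathbf Q[g]$ is $p^{-1}$ times the expectation at a typical old constraint. The energy of the algorithm is $\mathbf Q[f(X(\sigma))]$.
- $\mathbf P[g]$ is $p^{-1}$ times the expectation when the $k$ values are independent with the law at $o$, and the signs are independent and uniform.
- $\langle g\rangle_u$ is the average when the signs are fixed and the $k$ values are drawn independently from their own conditional laws given $\mathcal F_u$.

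Under $\mathbf P$, the pattern of any one assignment is uniform, even given the $k$ values of the process.

Put $S(Z)=(k/\ln k)H(Z_o)$, where $H$ is the Shannon entropy, and define conditional entropies likewise. A set of mass $y$ has $S\le y+1/\ln k$. A set of mass at most $D_1$, inside a known set of mass $(\ln k)^{O(1)}$, has conditional entropy
$$S=O\big((\ln\ln k)^3/\ln k\big)=o(\xi^2),\qquad\xi:=(\ln k)^{-1/3}. \tag{14}$$
Finally put $b_0=1/((1-u_0)\kappa)=1/\kappa+o(1)$.

**Lemma 7.** *For every process $Z$ and every function $g$ as above,*
$$\mathbf Q[g]\le b_0S(Z)+\mathbf P[e^g-1]. \tag{15}$$
*For $u\le u_0$, allowing $g$ to depend also on an $\mathcal F_u$-measurable process,*
$$\mathbf Q[g]\le b_0S(Z|\mathcal F_u)+\mathbf Q[\ln\langle e^g\rangle_u]. \tag{16}$$

The proof is in Appendix A.

### B. Removing the entropy of the reference assignment

A *test* is a list $Z$ of at most $k$ assignments, each a process within distance $D_0/4$ of $\sigma$, together with a function $g$ of their patterns. We require the following.

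1. The law of $Z_o$ given $\mathcal F_{u_0}$ is invariant under a fixed group of permutations of the list, which has at most $k$ orbits on the possible values of $Z_o$.
2. $|g|\le k$ and $\mathbf P[e^g-1]\le k$.
3. $g\ge-h$, where $h$ is a nonnegative combination, with total weight at most $k$, of terms $\varphi(X(\tau))$ with $\varphi$ admissible and $\tau$ in the list.

**Lemma 8.** *For large $k$ and any collection of at most $k$ tests, there is an event $\mathcal K$ for a constraint, determined by its signs and by an $\mathcal F_{u_0}$-measurable process, such that each test satisfies*
$$\mathbf Q[1_{\mathcal K}\,g]\le b_0S(Z|\mathcal F_{u_0})+\mathbf P[e^g-1]+1/k. \tag{17}$$

*Proof.* For each test, round the atoms of the law of $Z_v$ given $\mathcal F_{u_0}$ up to multiples of $e^{-k^2}$. Let $W_v$ be the list of all these numbers. By condition 1, $S(W)\le k^5$.

For each test, let $G$ be $\langle e^g\rangle_{u_0}-1$ computed with the rounded weights. It exceeds the true value by at most $e^{-k^2/2}$, which is negligible compared with $p$. Define
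$$\mathcal K=\{G\le k^{-12}\text{ for every test}\}.$$

Put $\bar h=\langle h\rangle_{u_0}$. Then $G\ge-\bar h$, so $\mathbf P|G|\le\mathbf P G+2\mathbf P\bar h\le4k$. Hence $\mathbf P[1_{\mathcal K^c}]\le4k^{14}$.

Two copies given $\mathcal F_{u_0}$ of an assignment in the list are at distance at least $D_0/2$. By (4),
$$\mathbf P[\bar h^2]\le k^2e^{-cD_0/2}=k^{-22}.$$

Put $\Gamma=1_{\mathcal K}\max(G,-k^{-12})$. Applying (16) to $1_{\mathcal K}g$ gives
$$\mathbf Q[1_{\mathcal K}g]\le b_0S(Z|\mathcal F_{u_0})+\mathbf Q[\Gamma].$$
Since $|\Gamma|\le\min(k^{-12},|G|)$, applying (15) to $W$ and $k^7\Gamma$ gives
$$\mathbf Q[\Gamma]\le\mathbf P[\Gamma]+b_0k^{-2}+4k^{-4}.$$
Finally, $\Gamma\le G+\bar h\,1\{\mathcal K^c\text{ or }\bar h>k^{-12}\}$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbf P[\Gamma]\le\mathbf P[G]+2k^{-4}+k^{-10}.$$
These three bounds imply (17). ∎

We apply Lemma 8 once, to all the tests introduced below. There are $O(D_1)$ of them, and none depends on $\mathcal K$. Write
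$$U(\varphi,\tau)=\mathbf Q[1_{\mathcal K}\,\varphi(X(\tau))].$$
The energy of the algorithm is at least $U(f,\sigma)$.

### C. Two elementary steps

The first step says that choices of small entropy act on a constraint as if they were independent.

**Lemma 9.** *Let $u\le u_0$. Suppose that $\tau$ and $\tau'$ have the same single-site laws given $\mathcal F_u$, and that $S(\tau|\mathcal F_u)\le\xi^2$. Then, for admissible $\varphi$,*
$$U(\varphi,\tau)\ge e^{-\xi}U(\varphi,\tau')-2b_0\xi.$$

*Proof.* The quantity $Y=\mathbf Q[1_{\mathcal K}\langle\varphi\rangle_u]$ is the same for both assignments, and so is the conditional entropy. Applying (16) to $\mp\xi1_{\mathcal K}\varphi$ gives
$$\xi U(\varphi,\tau)\ge(1-e^{-\xi})Y-b_0\xi^2,\qquad\xi U(\varphi,\tau')\le(e^\xi-1)Y+b_0\xi^2.$$
Eliminate $Y$. ∎

The second step produces the recursion (2). Fix a small constant $\eta>0$.

**Lemma 10.** *Let $\varphi\le m'$ be admissible, with $k^{-1/2}\le m,m'=O(1)$. Let $\delta\le1$ and $\ln^2k\le n\le(\ln k)^{O(1)}$. Let the pairs $(\tau^\ell,B^\ell)_{\ell\le n}$ be exchangeable given $\mathcal F_{u_0}$, with $\tau^\ell$ within distance $O(D_1)$ of $\sigma$ and $|B^\ell|=\delta-k^{-1/2}$. Suppose that:*

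*(a) all the $\tau^\ell$ agree on $\bigcup_\ell B^\ell$;*

*(b) $L=\#\{\ell:o\in B^\ell\}$ satisfies $k\,\mathbb E[e^L1_{L\ge2}]\le1/n$;*

*(c) $S(\tau^1,\dots,\tau^n|\mathcal F_{u_0})\le2\eta n$.*

*Then*
$$U(\varphi,\tau^1\oplus B^1)\ge U(R_{\delta,m}\varphi,\tau^1)-b_0\big[m\delta+2\eta(m+m')\big]-O(1/\ln k).$$

*Proof.* Put $\psi=R_{\delta,m}\varphi\le m'$. Let $E$ be the set of variables that lie in at least two of the $B^\ell$, and put $\hat\tau^\ell=\tau^\ell\oplus(B^\ell\cap E)$. We use two tests. Each lists $n$ exchangeable pairs of assignments, so it has at most $(n+1)^4$ orbits.

*Repeated flips.* Take
$$g=\frac1{m'}\sum_\ell\big[\psi(X(\tau^\ell))-\psi(X(\hat\tau^\ell))\big].$$
Let $L^*$ be the sum of $L1_{L\ge2}$ over the $k$ positions. Then $g\le L^*$, so
$$e^g-1\le1_{L^*>0}\,e^{L^*}\sum_\ell\psi(X(\tau^\ell))/m'.$$
Averaging over the signs and using (b) gives $\mathbf P[e^g-1]\le(e^{1/n}-1)n/m'\le2/m'$.

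The sets $B^\ell\cap E$ have total mass at most $1/n$. The conditional entropy of this test is thus at most $2\eta n+O(n/\ln k)$, and (17) gives
$$U(\psi,\hat\tau^1)\ge U(\psi,\tau^1)-2b_0\eta m'-O(1/\ln k). \tag{18}$$

*The other flips.* Take
$$g=\frac1m\sum_\ell\psi(X(\hat\tau^\ell))-h,\qquad h=\frac1m\sum_\ell\varphi(X(\tau^\ell\oplus B^\ell)).$$
Under $\mathbf P$, a position is described by a uniform sign and an independent pair $(y,\mathcal I)$. Here $y$ is the vector $(\hat\tau^\ell_v)_\ell$ modulo a global sign, and $\mathcal I=\{\ell:v\in B^\ell\setminus E\}$. Write $y=0$ for the constant vector. By (a), only the pairs $(y,\emptyset)$ and $(0,\{\ell\})$ occur. The event $y\ne0$ has mass $O(nD_1)$.

We compare $\mathbf P$ with a second law $\tilde{\mathbf P}$, normalized in the same way. Under it, every $y\ne0$ has its probability multiplied by $1+k^{-1/2}$. Independently of $y$, each $\ell$ belongs to $\mathcal I$ independently with probability $(1-e^{-2\delta/k})/2$. This is the flip probability of $e^{\delta\mathcal L}$, so the definition of $\psi$ gives $\tilde{\mathbf P}[e^g-1]=0$.

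Because of the two margins $k^{-1/2}$, every pair other than $(0,\emptyset)$ is at least as likely under $\tilde{\mathbf P}$ as under $\mathbf P$. The probability of $(0,\emptyset)$ is smaller by at most $(1/n+k^{-1/3})/k$. For the $k$ positions together, $\mathbf P\le(1+2/n)\tilde{\mathbf P}$.

The function $e^g-1+h$ is nonnegative, and $\mathbf P[h]=\tilde{\mathbf P}[h]\le n/m$. Therefore
$$\mathbf P[e^g-1]\le(1+2/n)\,\tilde{\mathbf P}[e^g-1+h]-\mathbf P[h]\le2/m.$$
The conditional entropy of this test is at most $2\eta n+n\delta+n/\ln k$. So (17) gives
$$U(\varphi,\tau^1\oplus B^1)\ge U(\psi,\hat\tau^1)-b_0m(\delta+2\eta)-O(1/\ln k).$$
Combine this with (18). ∎

### D. Decomposition of the output

Let $\bar\sigma_v$ be the more likely value of $\sigma_v$ given $\mathcal F_{u_1}$, with ties resolved as $+1$. Put $\Delta=\{v:\sigma_v\ne\bar\sigma_v\}$, so that $|\Delta|\le D_1$. As $u$ decreases from $u_1$ to $0$,
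$$q_v(u)=\mathbb P(v\in\Delta|\mathcal F_u)$$
is a martingale. It has no fixed discontinuity, because $d$ is continuous.

Put $\zeta=(\ln k)^{-7}$. Give each variable an independent threshold, uniform on $[\zeta,2\zeta]$, and include these thresholds in $\mathcal F_{u_0}$. Let $\mathcal A(u)$ be the set of variables for which $\sup_{[u,u_1]}q_v$ reaches the threshold. This set is $\mathcal F_u$-measurable, and Doob's inequality gives $|\mathcal A(u)|\le D_1/\zeta$. Define
$$\tau(u)=\bar\sigma\oplus(\Delta\cap\mathcal A(u)),\qquad t(u)=|\Delta\setminus\mathcal A(u)|.$$
Then $\tau(0)=\sigma$ and $t(0)=0$. The function $t$ is nondecreasing. It is continuous, because the running supremum is continuous in probability and the thresholds have a density.

Both $\bar\sigma$ and $\tau(u)$ are within distance $O(D_0)$ of the more likely value of $\sigma$ given $\mathcal F_{u_0}$. Each therefore has $S(\,\cdot\,|\mathcal F_{u_0})=O(\ln k)$.

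Continue the schedule as in Sec. III B. By continuity of $t$, we can stop it after $J'=O(D_1)$ steps, shortening the last one, and choose $0=u^{(0)}\le\dots\le u^{(J')}=u_1$ such that
$$t(u^{(j)})-t(u^{(j-1)})=\delta_j-2k^{-1/2}.$$
Put $m'_j=1$ in the original steps and $m'_j=m_j$ in the added ones. All these parameters lie between $k^{-o(1)}$ and a constant. The sum $\sum_j(m_j+m'_j)$ is bounded independently of $k$ and $\eta$.

**One step.** We claim that
$$U\big(\Phi_{j-1},\tau(u^{(j-1)})\big)\ge e^{-\xi}\,U\big(\Phi_j,\tau(u^{(j)})\big)-b_0\big[m_j\delta_j+4\eta(m_j+m'_j)\big]-O(\xi). \tag{19}$$

Write $u=u^{(j)}$ and $\tau=\tau(u)$. Then $\tau(u^{(j-1)})=\tau\oplus B$ with $B=\Delta\cap(\mathcal A(u^{(j-1)})\setminus\mathcal A(u))$. The probability $\beta_v=\mathbb P(v\in B|\mathcal F_u)$ vanishes on $\mathcal A(u)$ and is at most $2\zeta$ elsewhere.

Put $\zeta_0=2\zeta$ and $\zeta_{l+1}=\zeta_l^{10}$. Since $|B|\le1$, some $l\le1/\eta$ satisfies
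$$|B\cap\{\zeta_{l+1}<\beta\le\zeta_l\}|\le\eta. \tag{20}$$
Split $B$ into $B'=B\cap\{\beta>\zeta_{l+1}\}$ and $B''=B\setminus B'$. Put $\delta'=|B'|+k^{-1/2}$ and $\delta''=|B''|+k^{-1/2}$, so that $\delta'+\delta''=\delta_j$. Let $\varphi=\min(\Phi_{j-1},m'_j)$. We first undo the flips in $B''$, and then those in $B'$.

*The flips in $B''$.* Take $n=\lceil\zeta_l^{-2}\rceil$ independent copies, given $\mathcal F_u$, of the pair $(\tau\oplus B',B'')$. We check the hypotheses of Lemma 10.

- The assignments vary only on $\mathcal A(u)\cup\{\beta>\zeta_{l+1}\}$, which no copy of $B''$ meets. This is (a).
- Given $\mathcal F_u$, the variable $L$ is binomial with success probability at most $\zeta_{l+1}$. So $k\,\mathbb E[e^L1_{L\ge2}]\le e^2n^2\zeta_{l+1}\le1/n$. This is (b).
- For (c), first describe $\bar\sigma$ and the set $\mathcal A(u)\cup\{\beta>\zeta_l\}$, whose mass is at most $3D_1/\zeta_l$. This costs $o(n)$. In each copy, the flips inside that set cost $o(1)$ by (14), and the remaining flips cost at most $\eta+o(1)$ by (20).

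Lemma 10 thus bounds $U(\varphi,\tau\oplus B)$ below in terms of $U(\psi,\tau\oplus B')$, where $\psi=R_{\delta'',m_j}\varphi$.

*The flips in $B'$.* Take $n=\lceil\ln^2k\rceil$ copies $B'^\ell$ of $B'$, independent of each other and of $\tau$ given $\mathcal F_u$. Outside $\mathcal A(u)$, the assignment $\tau$ equals the $\mathcal F_u$-measurable $\bar\sigma$. Inside $\mathcal A(u)$, neither $B'$ nor $B'^1$ has any element. So $\tau\oplus B'$ and $\tau\oplus B'^1$ have the same single-site laws given $\mathcal F_u$.

Their entropy given $\mathcal F_u$ is at most $\xi^2$ by (14), since $\mathcal A(u)\cup\{\beta>\zeta_{l+1}\}$ has mass $(\ln k)^{O(1)}$. Lemma 9 lets us replace the first assignment by the second.

Now apply Lemma 10 to $\psi$ and the pairs $(\tau,B'^\ell)$. Condition (a) is trivial. Condition (b) holds because $2e^2n^2\zeta\le1/n$. Condition (c) holds because $S(\tau|\mathcal F_{u_0})=O(\ln k)$.

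Since $R_{\delta',m_j}\psi=\Phi_j$, the three inequalities together give (19).

**The starting point.** Let $\Phi=\Phi_{J'}$, and let $t\ge t(u_1)$ be the length of the stopped schedule. Take $n=\lceil\ln^9k\rceil$ independent copies $\tau^\ell$ of $\tau(u_1)$ given $\mathcal F_{u_1}$. Two of them are at distance at least $D_1-2t$. For $\ell\ne\ell'$, (4) and (9) give
$$\mathbf P\big[\Phi(X(\tau^\ell))\,\Phi(X(\tau^{\ell'}))\big]\le\min\big(e^{-c(D_1-2t)},e^{-ct}\big)\le e^{-cD_1/3}\le1/n.$$
The test $g=-\xi\sum_\ell\Phi(X(\tau^\ell))$ therefore satisfies $\mathbf P[e^g-1]\le-\xi n\,\nu(\Phi)+\xi^2n$.

To bound its conditional entropy, describe $\bar\sigma$, then $\mathcal A(u_1)$, then the flips of each copy. By (14) the total is at most $\xi^2n$. Hence (17) yields
$$U(\Phi,\tau(u_1))\ge\nu(\Phi)-O(\xi). \tag{21}$$

**Conclusion.** Chain (19) and (21), using $J'\xi\to0$. This gives
$$U(f,\sigma)\ge\nu(\Phi)-\frac1\kappa\sum_jm_j\delta_j-O(\eta)-o(1).$$
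Apply (9), let $k\to\infty$, and then let $\eta\to0$. No estimate depended on the algorithm or on $f$. This proves Proposition 6. ∎

## VI. RESULTS FOR SPECIFIC PREDICATES

By Theorem 1, it suffices to prove Corollary 2 with $V$ in place of $e_{\rm loc}$.

We first note that *every positive $\rho$ of mass $1/p$ with $\mathcal D(\rho)<1/\kappa$ is reached by a feasible control.* Interpolate linearly from $\nu$ to $\rho$ over a time $T$. At each time, use the reversible rates of the current measure, and add a flow of size $O(1/T)$ along a spanning tree of $\Sigma$ to produce the required derivative. By convexity $\mathcal D\le\mathcal D(\rho)$ along the path, so the control is feasible for large $T$.

### A. General predicates, $k$-SAT and not-all-equal SAT

For (a), take $\rho$ proportional to $\nu\,(1_{F^c}+a1_F)$, with $a>0$ small. Then $\mathcal D(\rho)\le1/(1-p)$, so $V=0$ for $\kappa<1$ and large $k$. The lower bound is (10) for the empty schedule.

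For (b), the same measure with $a\in(0,1]$ has $\mathcal D(\rho)\to(1-\sqrt a)^2$ and $\rho(F)\to a$. This gives the upper bound.

For the lower bound, let $\partial F$ be the set of neighbors of $F$, so that $\nu(\partial F)=k$. Take a feasible control, and put $y_s=\rho_s(F)$ and $w_s=\rho_s(\partial F)/k$. The same control is feasible for the penalty $1_{\partial F}$ with parameter $k\kappa$. So (10) gives $w_s\ge1-o(1)$ at all times.

Each point of $\partial F$ has exactly one neighbor in $F$, and no two points of $F$ are adjacent. When $y_s<w_s$, (5) with $e^z=\sqrt{w_s/y_s}$ gives
$$-z\,\partial_sy_s\le C_s+y_s(e^z-1)+w_s(e^{-z}-1)\le\frac1\kappa-\big(\sqrt{w_s}-\sqrt{y_s}\big)^2.$$
Thus $y_s$ increases whenever $\sqrt{y_s}<\sqrt{w_s}-\kappa^{-1/2}$. Since $y_0=1$, we get $\sqrt{y_s}\ge1-\kappa^{-1/2}-o(1)$, which proves (b). For the expected energy of local algorithms, this is the constant $1$ conjectured in [11].

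### B. Balanced bicolorings

Consider the predicate of part (c). Let layer $j$ consist of the patterns whose minority sign appears $\lceil\theta k\rceil+j$ times, so that $F$ is the union of the layers $j<0$. Put $\omega=(1-\theta)/\theta$. For fixed $j$, the $\nu$-mass of layer $j$ tends to $(\omega-1)\omega^j$.

Let $c_j$ be the flux of the uncontrolled walk from layer $j$ to layer $j-1$ under $\nu$. Then $c_j\to(1-2\theta)\omega^j$. The $c_j$ grow geometrically over a linear number of layers and are exponentially large beyond them. Hence
$$\sum_{j\ge0}\frac1{c_j}\to\frac{1-\theta}{(1-2\theta)^2}=\kappa_{\rm s}.$$

*Stationary controls.* Let $a_j^2$ be the ratio of the $\rho$-mass to the $\nu$-mass of layer $j$. Consecutive layers form biregular graphs, so the Cauchy–Schwarz inequality gives
$$\mathcal D(\rho)\ge\sum_jc_j(a_j-a_{j-1})^2,$$
with equality when $\rho$ is constant on layers. If $\rho(F)\to0$, then $a_{-1}\to0$, and $a_j\ge1$ for some $j\ge0$. A second application of Cauchy–Schwarz gives $\mathcal D(\rho)\ge1/\kappa_{\rm s}-o(1)$. This proves the first assertion of (c).

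The bound is attained by the profile that vanishes on $F$ and has $a_j\propto\sum_{i=0}^j1/c_i$ for $j\ge0$. For this profile, $a_0\to1-1/\omega$ and $\max_ja_j\to1$.

*A time-dependent control.* Modify this profile by raising $a_{-1}$ to a small constant $a$, and by giving the deeper layers an arbitrarily small positive mass. This changes $\mathcal D$ by $-2c_0a_0a+O(a^2)+o(1)$. The modified measure can therefore be reached at a cost below $1/\kappa_{\rm s}$ by a fixed margin.

Then run the following control for times $s<s_0$. Put $r=0$ on all flips that land in $F$, put $r=4/(s_0-s)$ on flips from layer $-1$ to layer $0$, and put $r=1$ otherwise.

The mass of layer $-1$ is then $O(a^2(1-s/s_0)^2)$, so its cost is $O_{s_0}(a^2)$. The deeper layers contribute arbitrarily little. The mass that starts outside $F$ stays below $(1+o(1))\nu$, so layer $0$ gains at most $O(s_0+a^2)$. The cost of that layer is at most
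$$c_0a_0^2+O(s_0+a^2)=\frac{1-1/\omega}{\kappa_{\rm s}}+O(s_0+a^2)+o(1).$$

Choose $s_0$ small, and then $a$ small. For large $k$, both stages cost at most $1/\kappa_\theta$ for a fixed $\kappa_\theta>\kappa_{\rm s}$. Stopping just before $s_0$ leaves arbitrarily little mass on $F$. Hence $V=0$ for $\kappa\le\kappa_\theta$, which completes the proof of Corollary 2. ∎

For comparison, consider the uniform measure on the tree. A variable is forced by a Poisson number of constraints, with mean $\Gamma=(\kappa c_0+o(1))\ln k$. The probability $h_n$ that the boundary at distance $n$ determines the root satisfies $h_{n+1}\ge1-\exp(-\Gamma h_n^{k-1})$. For large $k$ it stays close to $1$ as soon as $\kappa>1/(1-2\theta)$. Local algorithms thus reach energy $o(1)$ beyond rigidity by a factor greater than $(1-\theta)/(1-2\theta)$, which diverges as $\theta\to1/2$.

## VII. CONCLUSIONS

For random CSPs with random signs, large arity and exponentially rare violations, the best energy of a local algorithm is determined by one constraint and one entropy budget. Each flipped variable is selected among about $k$ candidates, which provides $\ln k$ units of entropy to tilt the constraints around it. Formula (1) describes the best way to spend this entropy.

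At leading order, local algorithms need no interactions between constraints, provided the bias depends on time. In the control problem, time dependence brings no gain for $k$-SAT and not-all-equal SAT, and a strict gain for balanced bicolorings.

Our proofs leave several questions open. One is to convert the energy $o(1)$ into exact solutions for general predicates. Another is to extend the lower bound to low-degree algorithms, or to annealing for superlinear times. A third is to treat predicates whose violation probability is not exponentially small, for which the decay (4) is no longer guaranteed.

## APPENDIX A: THE ENTROPY INEQUALITIES

Inequality (15) is the hypergraph form of the edge–vertex entropy inequality [17, 18]. We include its proof.

Suppose first that $Z$ has finite radius. Apply it to a random instance with $M'\sim(1-u_0)\alpha N$ constraints and i.i.d. labels. The empirical law of $Z$ converges in probability to the law of $Z_o$, and the average of $g$ converges to $p\,\mathbf Q[g]$.

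There are polynomially many empirical laws $\pi$, and at most $e^{NH(\pi)}$ labelings with law $\pi$. For a fixed labeling the constraints are independent. By Markov's inequality, the probability that $\sum_ag\ge M'\gamma$ is at most $\exp(M'[\ln\mathbb E_\pi e^g-\gamma])$. A union bound gives
$$(1-u_0)\,\alpha\,\Big(p\,\mathbf Q[g]-\ln\big(1+p\,\mathbf P[e^g-1]\big)\Big)\le H(Z_o),$$
which implies (15).

A general process is a limit in probability of finite-radius processes. The convergence also holds at a typical constraint, because the law seen from one of its variables is absolutely continuous with respect to the law seen from $o$. So (15) passes to the limit.

For (16), let $W$ be the additional $\mathcal F_u$-measurable process. Take $n$ independent copies $Z^1,\dots,Z^n$ of $Z$ given $\mathcal F_u$. Let $\hat\pi_v$ be the law of $Z_v$ given $\mathcal F_u$, with its atoms rounded up to multiples of $\epsilon$. Apply (15) to the process $(W,\hat\pi,Z^1,\dots,Z^n)$ and the function
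$$g_n=\sum_\ell\big[g(W,Z^\ell)-\ln\langle e^g\rangle_{\hat\pi}\big].$$
Under $\mathbf P$, the copies are independent given $W$ and the true conditional laws, so $\mathbf P[e^{g_n}-1]\le0$. The entropy is at most $S(W,\hat\pi)+nS(Z|\hat\pi)$. Dividing by $n$ and letting $n\to\infty$ gives
$$\mathbf Q\big[g-\ln\langle e^g\rangle_{\hat\pi}\big]\le b_0S(Z|\hat\pi).$$
Letting $\epsilon\to0$ proves (16). ∎

## REFERENCES

[1] L. Budzynski and G. Semerjian, *Biased measures for random Constraint Satisfaction Problems: larger interaction range and asymptotic expansion*, arXiv:2007.10303.

[2] L. Budzynski, F. Ricci-Tersenghi and G. Semerjian, *Biased landscapes for random Constraint Satisfaction Problems*, arXiv:1811.01680.

[3] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, J. Stat. Mech. (2016) 053401.

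[4] T. Maimbourg, M. Sellitto, G. Semerjian and F. Zamponi, *Generating dense packings of hard spheres by soft interaction design*, SciPost Phys. 4, 039 (2018).

[5] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, *Gibbs states and the set of solutions of random constraint satisfaction problems*, PNAS 104, 10318 (2007).

[6] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, arXiv:0803.2122.

[7] A. Montanari, R. Restrepo and P. Tetali, *Reconstruction and clustering in random constraint satisfaction problems*, SIAM J. Discrete Math. 25, 771 (2011).

[8] A. Coja-Oghlan, *A better algorithm for random k-SAT*, arXiv:0902.3583.

[9] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. 45, 2353 (2017).

[10] M. Rahman and B. Virág, *Local algorithms for independent sets are half-optimal*, arXiv:1402.0485.

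[11] G. Bresler and B. Huang, *The algorithmic phase transition of random k-SAT for low degree polynomials*, arXiv:2106.02129.

[12] A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab. 49, 2922 (2021).

[13] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[14] C. Jones, K. Marwaha, J. S. Sandhu and J. Shi, *Random Max-CSPs inherit algorithmic hardness from spin glasses*, arXiv:2210.03006.

[15] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[17] Á. Backhausz and B. Szegedy, *On large girth regular graphs and random processes on trees*, arXiv:1406.4420.

[18] M. Rahman, *Factor of iid percolation on trees*, arXiv:1410.3745.

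[19] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).
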